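\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathcal{E}_1}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ex}{\mathit{exp}}
\newcommand{\ueq}{=^{?}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Sorted unification modulo partial exponentiation\\
with one repeated base variable:\\
five occurrences are decidable, six are not}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kapur, Marshall and Narendran showed that unification modulo their partial
theory of exponentiation is undecidable when the bases and the exponents both
form abelian groups. Their reduction spends five repeated base variables on
every multiplication of integers. For the same theory with two groups, we find
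exactly how often a single base variable has to be repeated to cause
undecidability. We consider sorted problems, which keep base terms and exponent
terms apart. The positive result is that sorted unification is decidable if only
one base variable is repeated and it occurs at most five times, with no
restriction on the exponent variables. The negative result is that six
occurrences suffice for undecidability, even for matching against one fixed term
in which every other variable occurs once. The proofs explain the threshold: six
is the least number of signed monomials in a nonzero polynomial divisible by the
cube of a cyclotomic polynomial.
\end{abstract}

\section{Introduction}

A participant in a key agreement protocol receives a group element, raises it to
a few exponents, and multiplies the results with powers of a fixed generator. A
symbolic analysis represents the received element by a variable, and has to
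solve equations in which this variable occurs a small number of times. The
general unification problem for the relevant laws is undecidable. It is
therefore natural to ask how many occurrences an algorithm can tolerate.

We answer this question for one repeated variable in the theory $\E$ of Kapur,
Marshall and Narendran~\cite{KMN}. Its axioms say that $(*,{}^{-1},1)$ and
$(\circledast,i,1)$ are abelian groups, and that
\begin{eqnarray*}
\ex(g(X),Y) &=& g(X\circledast Y)\\
\ex(X*Y,Z) &=& \ex(X,Z)*\ex(Y,Z)\\
\ex(X,1) &=& X.
\end{eqnarray*}
The term $g(X)$ stands for the generator raised to the power $X$. We divide the
variables and the free constants into those for exponents ($Y$, $b$) and those
for bases ($X$, $a$). \emph{Exponent terms} $e$ and \emph{base terms} $s$ are
given by
\[
e ::= Y \mid b \mid 1 \mid e\circledast e \mid i(e), \qquad
s ::= X \mid a \mid 1 \mid s*s \mid s^{-1} \mid g(e) \mid \ex(s,e).
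\]
A \emph{sorted problem} is a finite set of equations, each between two terms of
the same kind. Unifiers are not required to respect the sorts. A variable is
\emph{repeated} if it occurs more than once in the problem.

The undecidability proof in~\cite{KMN}, which builds on~\cite{KNW,NPS}, produces
sorted problems. It needs five new base variables, each occurring twice, for
each multiplication in a Diophantine system. Dong~\cite{Dong} later proved that
linear systems over $\Z[t^{\pm1}]$ are undecidable when some unknowns must be
powers of $t$. Read as a unification problem, his construction uses a new base
variable, with four or eight occurrences, for each addition or squaring.

We prove two main results. The first is an algorithm (Theorem~\ref{positive}).
It decides sorted problems in which only one base variable is repeated and
occurs at most five times. It also decides those in which two base variables are
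repeated and each occurs twice. Exponent variables may occur any number of
times, also in the exponents applied to a repeated variable. The second result
shows that five cannot be improved (Theorem~\ref{negative}). There is a fixed
base term, with one free constant, six occurrences of a base variable and no
other repeated variable, whose set of ground instances modulo $\E$ is
undecidable.

Both results concern the question whether unknown exponents can be chosen so
that one sparse Laurent polynomial divides another. For \emph{given} exponents,
Filaseta, Granville and Schinzel~\cite{FGS} and Amoroso, Leroux and
Sombra~\cite{ALS} compute the non-cyclotomic part of a greatest common divisor
by a recursion on short relations among the exponents. We borrow this recursion,
together with the theorem of Bombieri, Masser and Zannier~\cite{BMZ} behind it.
With unknown exponents, the cyclotomic part is what determines decidability, and
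it takes most of our work. The negative result uses Dong's idea of doing
arithmetic modulo $(t-1)^3$. Our contribution there is to pack a whole system
into one divisibility by a six-term polynomial without repeating any exponent
variable.

Section~2 translates sorted problems into polynomial systems and gives two
inference rules. Section~3 identifies the systems that fail unless the exponents
satisfy a short relation. Section~4 presents the algorithm and proves it
correct. Section~5 contains the undecidability proof. Section~6 classifies the
single equations in which the base variable has a fixed ground coefficient, and
lists the cases left open.

\section{Polynomial Systems and Inference Rules}

Let $\Gamma$ be a sorted problem with exponent variables $Y_1,\dots,Y_r$. Let
$b_1,\dots,b_n$, where $n\ge1$, include its exponent constants. Put
\[
R=\Z[t_1^{\pm1},\dots,t_n^{\pm1}],\qquad S=R[y_1^{\pm1},\dots,y_r^{\pm1}].
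\]
Both rings have unique factorization, and factorizations can be computed. A
\emph{power product} is a product of integer powers of the indeterminates. Its
\emph{size} is the maximum norm $|\cdot|$ of its exponent vector. A
\emph{monomial} is a power product with a sign; the monomials are the units. We
write $\|P\|$ for the sum of the absolute values of the coefficients of $P$.

\begin{definition}
An \emph{assignment} is a ring homomorphism $\sigma:S\to R$ that fixes $R$ and
sends each $y_i$ to a power product. A \emph{polynomial system} is a finite set
of equations $\sum_X P_{jX}\,x_X=Q_j$ with $P_{jX},Q_j\in S$. An assignment
$\sigma$ is a \emph{solution} if the equations
$\sum_X\sigma(P_{jX})\,x_X=\sigma(Q_j)$ hold for some $x_X\in R$. The
\emph{weight} of the unknown $x_X$ is $\sum_j\|P_{jX}\|$.
\end{definition}

An exponent term $e$ becomes a power product $\hat e$ when $b_k$ is read as
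$t_k$ and $Y_i$ as $y_i$. A base term $s$ becomes a linear expression $\hat s$
when $*$ is read as addition and ${}^{-1}$ as negation, with
\[
X\mapsto x_X,\qquad a\mapsto0,\qquad 1\mapsto0,\qquad
g(e)\mapsto\hat e,\qquad \ex(s,e)\mapsto\hat e\,\hat s .
\]
This turns $\Gamma$ into a polynomial system $\hat\Gamma$. The weight of $x_X$
is at most the number of occurrences of $X$. For example,
$X*g(Y)\ueq\ex(X,b)*g(1)$ becomes $(1-t)x=1-y$.

\begin{lemma}\label{translate}
If $\Gamma$ has no base constants, it is $\E$-unifiable if and only if
$\hat\Gamma$ has a solution. In general one can compute finitely many systems,
each consisting of $\hat\Gamma$ and some equations $0=\hat e-\hat e'$, such that
$\Gamma$ is $\E$-unifiable if and only if one of them has a solution.
\end{lemma}

\begin{proof}
We build a model. Let $G$ be the group of power products of $R$. Let $T$ be the
ring of noncommutative integer polynomials whose letters are the elements of
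$G\setminus\{1\}$. Let $\mathcal N$ be the free right $T$-module on the base
constants of $\Gamma$, and put $M=R\oplus\mathcal N$. Since $G$ and $M$ are
countably infinite, there is a bijection $\iota:G\to M$ with $\iota(1)=0$.
Interpret $*$ as addition on $M$, and $\circledast$ as the operation of $G$
transported by $\iota$. Let $b_k$ denote $\iota(t_k)$, and let
$g(\iota\gamma)=\gamma\in R$. Let $\ex(\cdot,\iota\gamma)$ multiply the
$R$-component by $\gamma$ and the $\mathcal N$-component by the letter $\gamma$;
for $\gamma=1$ it is the identity. All axioms of $\E$ hold.

Any unifier thus yields values in $M$ that satisfy $\Gamma$. Conversely, every
element of $M$ is the value of a ground base term and also of a ground exponent
term. The axioms rewrite a ground base term into a product of terms
$g(e)^{\pm1}$ and $\ex(\cdots\ex(a,e_1)\cdots,e_k)^{\pm1}$ with all $e_j\ne1$.
Hence ground terms of the same sort and value are equal modulo $\E$. So $\Gamma$
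is unifiable if and only if it is satisfiable in $M$.

Values of the exponent variables correspond to assignments $\sigma$. The
exponent equations and the $R$-components of the base equations say that
$\sigma$ solves $\hat\Gamma$. This proves the first statement.

The $\mathcal N$-components give, for each base constant $a$, a system
$\sum_X z_Xp_X=q_a$ in unknowns $z_X\in T$. Here $p_X$ and $q_a$ are vectors of
noncommutative polynomials in the exponent subterms of $\Gamma$. For an
equivalence $\approx$ on these subterms and $1$, let $T_\approx$ be the
noncommutative polynomial ring on the classes, with the class of $1$ read as the
empty word. If the systems are solvable over $T_\approx$, they are solvable over
$T$ whenever $\sigma\hat e=\sigma\hat e'$ for all $e\approx e'$. If they are
solvable over $T$, let $\approx$ be the exact pattern of equalities under
$\sigma$. Erasing all other letters then solves them over $T_\approx$. We
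therefore keep each $\approx$ for which the systems are solvable over
$T_\approx$, and add its equalities to $\hat\Gamma$.

Solvability over $T_\approx$ is known to be decidable (see~\cite{KNW}); here is
a short argument. Let $d$ bound the degrees of the $p_X$ and $q_a$. Let $V$ be
the least additive group that contains the $p_X$, and contains $\ell v$ whenever
$\ell$ is a letter and $v\in V$ has degree below $d$. It is computed by an
ascending chain in a finitely generated abelian group. If $q_a\in V$, the system
is solvable. If the system is solvable, then $q_a=\sum_w wv_w$ with words $w$
and $v_w\in V$. Suppose the longest words have length $k>0$. The terms of degree
$d+k$ vanish, and terms with different prefixes $w$ cannot cancel. So $v_w$ has
degree below $d$ whenever $w$ has length $k$. Moving the last letter of each
such $w$ into $v_w$ lowers $k$. Hence $q_a\in V$.
\end{proof}

A \emph{relation} of an assignment $\sigma$ is a power product $m\ne1$ of $S$
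with $\sigma m=1$. We call $\sigma$ \emph{$B$-generic} if it has no relation of
size at most $B$. Two inference rules will be used.

\begin{itemize}
\item[(a)] \emph{Eliminating an unknown.} If the coefficient of $x$ in some
equation is a monomial, solve that equation for $x$, substitute into the others,
and discard it. The solutions do not change. If $x$ has weight at most two, no
other weight grows, since a monomial multiple of the discarded equation is added
to at most one other equation.

\item[(b)] \emph{Imposing a relation $m$.} If $m$ lies in $R$, fail. Otherwise
make an invertible change of the $y_i$ into power products of the $y_i$, so that
$m=t^cy_r^d$ with $c\in\Z^n$ and $d\ge1$. If $c\notin d\Z^n$, fail. Otherwise
substitute $t^{-c/d}$ for $y_r$. The solutions of the new system correspond to
the old solutions with $\sigma m=1$. The number $r$ drops by one, no weight
grows, and elements of $R$ are unchanged.
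\end{itemize}

\section{Failure Conditions}

We now look for reasons why a system has no $B$-generic solution, for some
computable $B$. The simplest is the following.

\begin{lemma}\label{nonzero}
Given $P\in S$, one can compute $B$ such that $\sigma P$ has the same nonzero
coefficients as $P$ for every $B$-generic $\sigma$. In particular $\sigma P\ne0$
if $P\ne0$.
\end{lemma}

\begin{proof}
Let $B$ bound the sizes of the quotients of two power products of $P$.
\end{proof}

\begin{definition}
An element of $S$ is \emph{cyclotomic} if, up to a unit, it equals $\Phi_d(w)$,
where $\Phi_d$ is a cyclotomic polynomial and $w$ is a power product with
primitive exponent vector. That vector, up to sign, is its \emph{direction}.
\end{definition}

Cyclotomic elements are irreducible. The ring $S$ is a free $\Z[w^{\pm1}]$-module
with a basis of power products. Hence $\Phi_d(w)^k$ divides $P$ if and only if
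it divides the part of $P$ supported on each line in the direction of $w$.

For $P\in S$ and $a\in\Z^{n+r}$, let $P_a\in\Z[z^{\pm1}]$ be obtained by sending
the $j$th indeterminate to $z^{a_j}$. We need two published results.

\begin{theorem}[Bombieri, Masser and Zannier {\cite{BMZ}; see \cite[Theorem~2.2]{ASZ}}]
\label{bmz}
Given coprime polynomials $P,Q$ in $k$ variables over $\overline{\mathbb Q}$,
one can compute $B$ with the following property. If $a\in\Z^k$, and $P_a$ and
$Q_a$ have a common nonzero root that is not a root of unity, then $a\cdot b=0$
for some $b\in\Z^k$ with $0<|b|\le B$.
\end{theorem}

\begin{theorem}[Mann \cite{Mann}]\label{mann}
Let $\sum_{j=1}^Nc_j\zeta_j=0$, with nonzero integers $c_j$ and roots of unity
$\zeta_j$. If no proper nonempty subsum vanishes, then the order of each
$\zeta_j/\zeta_k$ divides the product of the primes up to $N$.
\end{theorem}

A qualitative form of the next lemma follows from work of Boyd~\cite{Boyd} and
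Lawton~\cite{Lawton} on Mahler measure. We need a computable bound and give a
direct proof.

\begin{lemma}\label{root}
Let $\pi\in S$ be irreducible and not cyclotomic, with $N\ge2$ terms. Let $D$ be
the largest size of a quotient of two of its power products, and let
$B\ge2DN^5N!$. If $a\cdot b\ne0$ for all integer vectors $b$ with $0<|b|\le B$,
then $\pi_a$ has a nonzero root that is not a root of unity.
\end{lemma}

\begin{proof}
Let $c_e$ be the coefficient of $\pi$ at the exponent vector $e$. The integers
$a\cdot e$, for $e$ in the support, are distinct. Let $\Delta>0$ be the
difference between the largest and the smallest. Then $\pi_a$ has $\Delta$
nonzero roots, counted with multiplicity. By the Vandermonde determinant each
multiplicity is below $N$.

Let $\zeta$ be a root of unity with $\sum_ec_e\zeta^{a\cdot e}=0$. Partition the
support into blocks that give minimal vanishing subsums. By Theorem~\ref{mann},
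$\zeta^{N!\,a\cdot(e-e')}=1$ whenever $e$ and $e'$ lie in the same block.

Suppose all these differences $e-e'$ are multiples of one primitive vector
$\lambda$. Let $w$ be the power product with exponent $\lambda$, and let $d$ be
the order of $\zeta^{a\cdot\lambda}$. The part of $\pi$ on each block is a power
product times a Laurent polynomial in $w$ that vanishes at
$\zeta^{a\cdot\lambda}$. So $\Phi_d(w)$ divides $\pi$, contrary to the
hypothesis.

Hence two of the differences, $\lambda$ and $\mu$, are linearly independent. Put
$h=\gcd(a\cdot\lambda,a\cdot\mu)$, so that $\zeta^{N!\,h}=1$. The integer vector
\[
b=\frac{a\cdot\mu}{h}\,\lambda-\frac{a\cdot\lambda}{h}\,\mu
\]
is nonzero and orthogonal to $a$. Therefore $B<|b|\le2D\Delta/h$, that is,
$h<2D\Delta/B$. There are at most $N^4$ pairs $(\lambda,\mu)$. So the roots of
unity account for fewer than $N\cdot N^4\cdot N!\cdot2D\Delta/B\le\Delta$ of the
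roots.
\end{proof}

\begin{lemma}\label{fail}
Let $\pi\in S$ be irreducible and not cyclotomic, and suppose $\pi\nmid Q$. One
can compute $B$ such that $\sigma\pi\nmid\sigma Q$ for every $B$-generic
$\sigma$.
\end{lemma}

\begin{proof}
If $\pi$ has one term, it is a prime number up to a unit, and
Lemma~\ref{nonzero} applies to $Q$. Otherwise multiply $\pi$ and $Q$ by power
products to make them polynomials divisible by no indeterminate. They are then
coprime over $\mathbb Q$, hence over $\overline{\mathbb Q}$. Take $B$ large
enough for Theorem~\ref{bmz} and Lemma~\ref{root}.

Suppose $\sigma$ is $B$-generic and $\sigma\pi\mid\sigma Q$. Follow $\sigma$ by
a substitution $t_k\mapsto z^{\kappa_k}$ that sends none of the finitely many
power products $\sigma m$, with $m\ne1$ of size at most $B$, to $1$. The
composite has the form $P\mapsto P_a$, where $a\cdot b\neq0$ for $0<|b|\le B$.
Since $\pi_a\mid Q_a$, the root given by Lemma~\ref{root} is a common root. This
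contradicts Theorem~\ref{bmz}.
\end{proof}

Only cyclotomic factors escape this failure condition. The next lemma describes
them, and is the source of the number five.

\begin{lemma}\label{five}
Let $P\in S$ be nonzero with $\|P\|\le5$.
\begin{itemize}
\item[(i)] No cube of a cyclotomic element divides $P$.
\item[(ii)] If $P$ has cyclotomic factors in two different directions, then
$\|P\|=4$ and $P=m(U-1)(V-1)$ for monomials $m,U,V$ with $U\ne\pm1$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) By restricting to one line, it suffices to show that a nonzero
$f\in\Z[z^{\pm1}]$ with $\|f\|\le5$ has no triple root $\zeta$ on the unit
circle. Suppose it has one. By the Vandermonde determinant, $f$ has at least
four distinct exponents. Write $f=\sum_{j=1}^5\epsilon_jz^{n_j}$ with
$n_1\le\dots\le n_5$, where $\epsilon_j=\pm1$, except that $\epsilon_3=0$ if
$\|f\|=4$. Then
\[
\sum_j\epsilon_j\zeta^{n_j}h(n_j)=0
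\]
for every polynomial $h$ of degree at most two. Let $a,b,c,d\ge0$ be the
successive gaps between the $n_j$. For $h(x)=(x-n_3)(x-n_5)$, the triangle
inequality gives $(a+b)(a+b+c+d)\le b(b+c+d)+cd$. This and its mirror image
simplify to
\[
a(a+2b+c+d)\le cd,\qquad d(d+2c+b+a)\le ba .
\]
If $a>0$, the first inequality gives $a<d$. If $d>0$, the second gives $d<a$.
Hence $a=d=0$, and $f$ has at most three distinct exponents, a contradiction.

(ii) A line in either direction that meets the support of $P$ contains at least
two of its points. There are at most five points, so the support meets exactly
two lines in each direction and consists of the corners of a parallelogram. The
binomial on each side vanishes at a root of unity, so all four coefficients have
the same absolute value, which must be $1$. Thus $P=m(1-U-V+\epsilon UV)$ with
$\epsilon=\pm1$, where $U$ and $V$ are nonconstant monomials in the two
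directions. The opposite sides $1-U$ and $-V(1-\epsilon U)$ share a cyclotomic
factor, which forces $\epsilon=1$.
\end{proof}

\section{Unification Algorithm}

The systems that survive Section~3 will be reduced to conditions of the
following kind.

\begin{definition}
A \emph{lattice condition} over monomials $U,V\in S$ consists of monomials
$m_1,\dots,m_J\in S$ and two cosets $L,L'$ of subgroups of $\Z^J$. An assignment
$\sigma$ satisfies it if there are $p\in L$ and $q\in L'$ with
\[
\sigma m_j=(\sigma U)^{p_j}(\sigma V)^{q_j}\qquad(1\le j\le J).
\]
The condition may also include the clause $\sigma U\ne\pm1$. A property of
assignments is \emph{expressible over $U,V$} if it is equivalent to a finite
disjunction of such conditions, computable from the data.
\end{definition}

For fixed $U,V$, the expressible properties are closed under conjunction and
disjunction. They include membership of $\sigma m$ in each of the groups
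\begin{equation}\label{groups}
\{1\},\qquad\langle\sigma U\rangle,\qquad\langle\sigma V\rangle,\qquad
\langle\sigma U,\sigma V\rangle .
\end{equation}

To decide lattice conditions we use two classical results. The existential
theory of $(\Z,0,1,+,<,\mid)$ is decidable~\cite{Beltyukov,Lipshitz}. So is the
solvability in integers of a single polynomial equation of degree at most
two~\cite{Siegel,GS}.

\begin{lemma}\label{lattice}
It is decidable whether some assignment satisfies a given lattice condition.
\end{lemma}

\begin{proof}
Let $Z$ be the matrix whose rows $u,v,z_1,\dots,z_J$ are the exponent vectors of
$\sigma U$, $\sigma V$, $\sigma m_1,\dots,\sigma m_J$. As $\sigma$ varies, $Z$
ranges over $Z_0+TA$, where $Z_0$ and $T$ are given and $A$ is an arbitrary
$r\times n$ integer matrix. By the Smith normal form of $T$, this set is
described by one matrix equation $EZ=C$ and a condition on $Z$ modulo a positive
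integer $N$, which we take even.

Substitute $z_j=p_ju+q_jv$, and guess $u,v,p,q$ modulo $N$. The guess settles
the congruence condition and all signs. We are left with finitely many problems
\begin{equation}\label{star}
\alpha u+\beta v=C,\qquad\alpha\in\Lambda,\quad\beta\in\Lambda',\qquad
u\equiv u_0,\quad v\equiv v_0\pmod N,
\end{equation}
possibly with the clause $u\ne0$. Here $\alpha$ and $\beta$ are integer columns.
The column $\alpha$ is an affine function of $p$ alone, and $\beta$ of $q$
alone, so they range independently over computable cosets $\Lambda,\Lambda'$. We
give four tests. Each succeeds only if \eqref{star} is solvable, and every
solution is detected by one of them.

\emph{Case 1: $u$ and $v$ are linearly dependent.} Then $u=\lambda w$ and
$v=\mu w$ with $w$ primitive and $\lambda,\mu\in\Z$, and
$(\lambda\alpha+\mu\beta)w=C$. If $C\ne0$, this determines $w$ up to sign. If
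$C=0$, we may replace $w$ by any nonzero vector congruent to it modulo $N$. So
finitely many $w$ need to be tried. For each, we must have $C=\gamma w$ for a
column $\gamma$, and the equation becomes $\lambda\alpha+\mu\beta=\gamma$.
Parametrize $\Lambda$ as $\alpha=\alpha_0+\sum_kc_k\alpha_k$ with free integers
$c_k$. Each $c_k$ occurs only in the product $\lambda c_k$, which we replace by
a new unknown divisible by $\lambda$. Do the same for $\beta$. The clause
$u\ne0$ becomes $\lambda\ne0$. The result is an existential sentence about
addition and divisibility.

In the remaining cases $u$ and $v$ are independent. Then $\alpha$ and $\beta$
span the rational column space of $C$, so $C$ has rank at most two.

\emph{Case 2: $C=0$.} We need $0\in\Lambda$ and $0\in\Lambda'$. If this holds,
any $u\ne0$ and $v$ in the given residue classes solve \eqref{star}.

\emph{Case 3: $C$ has rank one.} Write $C=\gamma c$ with a primitive column
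$\gamma$ and an integer row $c\ne0$. Then $\alpha=k\gamma$ and $\beta=l\gamma$
for integers $k,l$, and the equation is $ku+lv=c$. The number $d=\gcd(k,l)$
divides the entries of $c$, so it has finitely many possible values. Fix $d$.
Given $k$ and $l$, suitable $u,v$ exist if and only if
$c\equiv ku_0+lv_0\pmod{Nd}$. The statement $\gcd(k,l)=d$ is equivalent to
\[
d\mid k\ \wedge\ d\mid l\ \wedge\ \exists h\,(k\mid h\ \wedge\ l\mid h-d).
\]
Together with $k\gamma\in\Lambda$ and $l\gamma\in\Lambda'$, this is again an
existential sentence about addition and divisibility. The clause $u\ne0$ can
always be met. It is automatic if $l=0$, and otherwise we may replace $(u,v)$ by
$(u+Nlf,\,v-Nkf)$ for any $f\in\Z^n$.

\emph{Case 4: $C$ has rank two.} The lattice $\Z u+\Z v$ contains the rows of
$C$ and consists of integer points in their rational span. There are finitely
many such lattices, and they can be listed. Fix one, with a $2\times n$ basis
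matrix $D$, and write $C=C'D$. The rows $u,v$ form the matrix $WD$ for an
integer matrix $W$ with $\det W=\delta=\pm1$. The equation in \eqref{star} says
that
\[
(\alpha\ \ \beta)=\delta\,C'\operatorname{adj}(W).
\]
For fixed $\delta$, all of $\alpha,\beta,u,v$ are linear in the four entries of
$W$. So \eqref{star} confines $W$ to the empty set or to a computable coset in
$\Z^4$. After we parametrize this coset, only the quadratic equation
$\det W=\delta$ remains.
\end{proof}

The next three lemmas express the divisibilities that we shall meet. For a group
$H$ of monomials of $R$, let $I_H$ be the ideal generated by all $h-1$ with
$h\in H$. It is enough to let $h$ run over generators of $H$.

\begin{lemma}\label{pairs}
Let $Q\in S$, and let $H$ be one of the groups in \eqref{groups}. The property
$\sigma Q\in I_H$ is expressible over $U,V$.
\end{lemma}

\begin{proof}
As an abelian group, $R/I_H$ is generated by the cosets $mH$ of monomials,
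subject to $(-m)H=-(mH)$. It is therefore a direct sum with one summand for each
coset of $\pm H$. The summands are $\Z$ if $-1\notin H$, and $\Z/2\Z$ if
$-1\in H$. Write $Q$ as a sum of monomials $m_j$, with repetitions. In both
cases $\sigma Q\in I_H$ if and only if the indices can be partitioned into pairs
$\{j,k\}$ with $\sigma(-m_j/m_k)\in H$.
\end{proof}

\begin{lemma}\label{onedir}
Let $Q\in S$, let $w$ be a power product, and let $F\in\Z[z]$ be a monic divisor
of $(z^K-1)^2$, where $K\geq1$. The property ``$\sigma w\ne1$ and
$F(\sigma w)\mid\sigma Q$'' is expressible over $w,1$.
\end{lemma}

\begin{proof}
Write $Q=\sum_jc_jm_j$ with power products $m_j$, and suppose $W=\sigma w\ne1$.
The ring $R$ is a free $\Z[W^{\pm1}]$-module on representatives of the power
products modulo $\langle W\rangle$. Hence $F(W)\mid\sigma Q$ if and only if the
indices can be partitioned into blocks such that each block has a member $j_0$
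and integers $p_j$ with
\[
\sigma(m_j/m_{j_0})=W^{p_j}\ \text{ for $j$ in the block},\qquad
F(z)\ \Big|\ \sum_{j\text{ in the block}}c_jz^{p_j}.
\]
Guess the partition and the residues $\rho_j$ of the $p_j$ modulo $K$, and write
$p_j=\rho_j+Kk_j$. Then
\[
z^{p_j}\equiv z^{\rho_j}\bigl(1+k_j(z^K-1)\bigr)\pmod F .
\]
Since $\Z[z^{\pm1}]/(F)$ is a free abelian group of finite rank, the
divisibilities by $F$ are linear equations in the $k_j$. So $p$ ranges over a
coset or over the empty set.
\end{proof}

\begin{lemma}\label{twodir}
Let $Q\in S$. The property ``$\sigma U\ne\pm1$ and
$(\sigma U-1)(\sigma V-1)\mid\sigma Q$'' is expressible over $U,V$.
\end{lemma}

\begin{proof}
Write $\bar U,\bar V,\bar Q$ for the images under $\sigma$. Put
$H=\langle\bar U,\bar V\rangle$ and $\partial_k=t_k\,\partial/\partial t_k$. For
$\bar U\ne\pm1$, we claim that $(\bar U-1)(\bar V-1)\mid\bar Q$ is equivalent to
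the conjunction of
\begin{itemize}
\item[(i)] $\bar U-1\mid\bar Q$ and $\bar V-1\mid\bar Q$;
\item[(ii)] $-1\in H$, or $\partial_k\bar Q\in I_H$ for all $k$.
\end{itemize}
Necessity follows from the product rule. Assume (i) and (ii). If $\bar V=1$,
then $\bar Q=0$. Otherwise, by (i), we need only consider an irreducible $\pi$
that divides both $\bar U-1$ and $\bar V-1$. No prime number divides $\bar U-1$,
so $\pi$ divides no nonzero integer. In particular $\bar V\ne-1$. Choose $k$
such that $t_k$ occurs in $\bar U$. Then $\partial_k(\bar U-1)$ is a nonzero
integer times a unit, and $\pi$ does not divide it. It follows that
$\pi^2\nmid\bar U-1$ and $\pi\nmid\partial_k\pi$. In the same way
$\pi^2\nmid\bar V-1$. So it suffices to show that $\pi^2\mid\bar Q$. Since
$I_H\subseteq(\pi)$, we have $2\notin I_H$ and hence $-1\notin H$. By (ii),
$\pi\mid\partial_k\bar Q$. With $\bar Q=\pi Q_1$ this gives
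$\pi\mid Q_1\partial_k\pi$, so $\pi\mid Q_1$. The claim is proved.

Property (i) is expressible by Lemma~\ref{pairs}, and $-1\in H$ is a membership
in a group of \eqref{groups}. Write $Q$ as a sum of monomials $m_j$, and let
$a_j$ be the exponent vector of $\sigma m_j$. Then
$\partial_k\bar Q=\sum_ja_{jk}\,\sigma m_j$. Consider the statement that there
are signs $\epsilon_j$ and a partition of the indices such that, in every block,
\[
\text{the $\sigma(\epsilon_jm_j)$ lie in one coset of $H$},\qquad
\sum_{j\text{ in the block}}\epsilon_ja_j=0 .
\]
It implies that $\partial_k\bar Q\in I_H$ for all $k$. If $-1\notin H$, the
converse holds by the description of $R/I_H$ in Lemma~\ref{pairs}. The statement
is expressible, because its last equation says that
$\sigma\bigl(\prod_jm_j^{\epsilon_j}\bigr)=\pm1$, with the product taken over
the block. So (ii) is expressible.
\end{proof}

We can now state the algorithm for one unknown.

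\medskip
\noindent\textbf{Algorithm 1.} \emph{Input:} a polynomial system
$\{P_jx=Q_j\}$ with $\sum_j\|P_j\|\le5$.
\begin{enumerate}
\item If all $P_j$ and $Q_j$ are zero, accept. If all $P_j$ are zero and some
$Q_j$ is not, or if some $P_jQ_k-P_kQ_j$ is nonzero, go to step~5.
\item Write $P_j=D_jP$ and $Q_j=D_jQ$ for all $j$, with $P\ne0$ and $Q$ coprime.
If $P$ is a monomial, accept. If $P$ has an irreducible factor that is not
cyclotomic, go to step~5.
\item If all irreducible factors of $P$ have the same direction, write $P=mF(w)$
with $m$ a monomial and $F$ a product of cyclotomic polynomials. Accept if some
$\sigma$ has $\sigma w\ne1$ and $\sigma P\mid\sigma Q$, and go to step~5 if none
does.
\item Otherwise the only nontrivial equation has the form $m(U-1)(V-1)x=Q_j$.
Accept if it has a solution $\sigma$ with $\sigma U\ne\pm1$.
\item Compute $B$ such that the system has no $B$-generic solution. For every
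power product other than $1$ of size at most $B$, apply rule~(b) and, unless the
rule fails, run the algorithm on the result. Accept if one of these runs
accepts, and reject otherwise.
\end{enumerate}

\begin{lemma}\label{correct}
Algorithm~1 is effective, terminates, and accepts exactly the inputs that have a
solution.
\end{lemma}

\begin{proof}
Every solution annihilates the polynomials tested for being nonzero in step~1.
If that step jumps to step~5, Lemma~\ref{nonzero} supplies $B$.

In step~2, choose $j_0$ with $P_{j_0}\ne0$, and let $Q/P$ be $Q_{j_0}/P_{j_0}$
in lowest terms. Then $P_jQ=PQ_j$ for all $j$, so the $D_j$ exist. Every
$\sigma$ with $\sigma P\mid\sigma Q$ is a solution. Conversely, a solution with
$\sigma D_{j_0}\ne0$ satisfies $\sigma P\mid\sigma Q$. We take $B$ large enough
that $B$-generic assignments have $\sigma D_{j_0}\neq0$. If step~2 jumps to
step~5, we enlarge $B$ according to Lemma~\ref{fail}.

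In step~3, $P$ divides $P_{j_0}$. By Lemma~\ref{five}(i), $F$ divides
$(z^K-1)^2$ for a computable $K$. The test is then decidable by
Lemmas~\ref{onedir} and~\ref{lattice}. If it fails, we enlarge $B$ to the size
of $w$, and no $B$-generic solution exists.

In step~4, Lemma~\ref{five}(ii) applies to every nonzero $P_j$. So there is only
one such $P_j$, and it has the stated form with $U\ne\pm1$. The other equations
have $D_j=0$ and are trivial. The test is decidable by Lemmas~\ref{twodir}
and~\ref{lattice}. If it fails, we enlarge $B$ to the size of the power product
in $U$.

Thus an acceptance in steps 1--4 is correct. In step~5 every solution has one of
the relations tried, so the answer is correct by induction on $r$. Each
recursive call lowers $r$, and for $r=0$ rule~(b) always fails.
\end{proof}

\begin{theorem}\label{positive}
$\E$-unifiability is decidable for sorted problems in which
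\begin{itemize}
\item[(i)] at most one base variable is repeated, and it occurs at most five
times; or
\item[(ii)] two base variables are repeated, and each occurs twice.
\end{itemize}
\end{theorem}

\begin{proof}
Apply Lemma~\ref{translate}, and remove the unknowns of weight one by rule~(a).
In case (i), Lemma~\ref{correct} finishes the proof.

In case (ii), apply rule~(a) as long as possible. If at most one unknown
remains, use Lemma~\ref{correct}. Otherwise each of the two unknowns appears in
just one equation, and their coefficients are $U-1$ and $V-1$ up to units, for
some monomials $U,V$. Each equation then says that $\sigma Q_j\in I_H$ for one
of the groups in \eqref{groups}. Lemmas~\ref{pairs} and~\ref{lattice} apply.
\end{proof}

\section{Undecidability of matching with six occurrences of one variable}

Lemma~\ref{five}(i) fails for six terms:
\begin{equation}\label{pte}
z^6-z^5-z^4+z^2+z-1=(z-1)^3(z+1)(z^2+z+1).
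\end{equation}
This is the classical solution $\{1,2,6\}$, $\{0,4,5\}$ of the
Prouhet--Tarry--Escott problem (see~\cite{BI}). The factor $(z-1)^3$ will carry
the arithmetic. The factor $z+1$ will force the unknown exponents into one
residue class, so that many equations can be stored side by side.

An \emph{arithmetic system} is a finite set of equations of the forms $k_i=c$,
$k_i+k_j=k_l$ and $k_ik_j=k_l$, with integer unknowns $k_i$ and constants
$c\in\Z$. Add a fresh unknown $k_h$ for each product, and let $k_1,\dots,k_r$ be
all the unknowns. To the three kinds of equation we attach the polynomials
\[
(\eta-1)(y_i-\eta^c),\qquad(\eta-1)(y_i+y_j-y_l-1),\qquad
y_i+y_j-y_h-1+(\eta-1)(y_l-1).
\]
List the attached polynomials as $G_0,\dots,G_{K-1}$. Each has degree one in
$y_1,\dots,y_r$. The following is a variant of \cite[Lemmas 3.2--3.4]{Dong}.

\begin{lemma}\label{arith}
The arithmetic system is solvable if and only if there are integers
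$k_1,\dots,k_r$ such that $(\eta-1)^3$ divides
$G_\ell(\eta,\eta^{k_1},\dots,\eta^{k_r})$ in $\Z[\eta^{\pm1}]$ for every $\ell$.
\end{lemma}

\begin{proof}
Put $\epsilon=\eta-1$. For all $k\in\Z$ we have
$\eta^k\equiv1+k\epsilon+\binom k2\epsilon^2$ modulo $\epsilon^3$. The three
polynomials are therefore congruent to $(k_i-c)\epsilon^2$, to
$(k_i+k_j-k_l)\epsilon^2$, and to
\[
(k_i+k_j-k_h)\,\epsilon+
\left(\binom{k_i}2+\binom{k_j}2-\binom{k_h}2+k_l\right)\epsilon^2 .
\]
The last expression vanishes exactly when $k_h=k_i+k_j$ and $k_l=k_ik_j$.
\end{proof}

Now take $R=\Z[t^{\pm1}]$, and put $z=t^K$ and $\eta=z^2$. Let $p$ be the
polynomial \eqref{pte}, and define
\begin{equation}\label{packed}
Q=(z^2+z+1)\Bigl[(z-1)^3(y_1+\dots+y_r-r)
+(z+1)\sum_{\ell=0}^{K-1}t^\ell G_\ell\Bigr].
\end{equation}

\begin{lemma}\label{pack}
The arithmetic system is solvable if and only if $p\mid\sigma Q$ for some
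assignment $\sigma$.
\end{lemma}

\begin{proof}
Let $\sigma y_i=t^{a_i}$. The polynomials $z+1$ and $z-1$ have no common
irreducible factor in $R$. Hence $p\mid\sigma Q$ is equivalent to
\[
z+1\ \Big|\ \sum_it^{a_i}-r\qquad\text{and}\qquad
(z-1)^3\ \Big|\ \sum_\ell t^\ell\,\sigma G_\ell .
\]
Evaluate the first divisibility at a primitive $2K$th root of unity. A sum of
$r$ numbers of modulus one equals $r$ only if each equals $1$, so $2K\mid a_i$
for all $i$. Conversely, this implies the first divisibility. That divisibility
thus says that $\sigma y_i=\eta^{k_i}$ for some integers $k_i$.

In this case every $\sigma G_\ell$ lies in $\Z[z^{\pm1}]$, over which $R$ is
free with basis $1,t,\dots,t^{K-1}$. So the second divisibility says that each
$\sigma G_\ell$ vanishes to order at least three at $z=1$. Since $\eta=z^2$ has
nonzero derivative there, this is the condition of Lemma~\ref{arith}.
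\end{proof}

\begin{theorem}\label{negative}
For every recursively enumerable set $A\subseteq\mathbb N$ there are a base term
$s$ and a computable sequence of ground base terms $s_0,s_1,\dots$ such that
\begin{itemize}
\item[(i)] the only free constant in these terms is one exponent constant $b$;
\item[(ii)] $s$ has one base variable, which occurs six times, and each of its
exponent variables occurs once;
\item[(iii)] $s\ueq s_c$ is $\E$-unifiable if and only if $c\in A$.
\end{itemize}
In particular, matching modulo $\E$ is undecidable for a fixed term of this
form.
\end{theorem}

\begin{proof}
By the Davis--Putnam--Robinson--Matiyasevich theorem~\cite{Mat}, there is an
arithmetic system that is solvable together with the equation $k_1=c$ exactly
when $c\in A$. Form \eqref{packed} for the combined system. It has the shape
\[
Q=f_1y_1+\dots+f_ry_r-h_c ,
\]
where $f_1,\dots,f_r,h_c\in R$ and only $h_c$ depends on $c$.

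Let $b^k$ denote the $k$th power of $b$ under $\circledast$. For
$f=\sum_kc_kt^k$, let $[f]$ be the $*$-product of the ground terms
$g(b^k)^{c_k}$. Put $s_c=[h_c]$ and
\begin{align*}
s={}&\ex(X,b^{6K})*\ex(X,b^{2K})*\ex(X,b^{K})*
\bigl(\ex(X,b^{5K})*\ex(X,b^{4K})*X\bigr)^{-1}\\
&{}*\ex([f_1],Y_1)*\dots*\ex([f_r],Y_r).
\end{align*}
The polynomial system of $s\ueq s_c$ is $px=-Q$. Lemmas~\ref{translate}
and~\ref{pack} give (iii).
\end{proof}

\section{Extension and Limitations}

If the coefficient of the base variable is fixed and ground, the same methods
give a complete classification, however often the variable occurs. For
$p=\sum_ec_e\hat e\in R$, with ground exponent terms $e$, let $X^p$ denote the
$*$-product of the terms $\ex(X,e)^{c_e}$.

\begin{theorem}\label{dichotomy}
Fix a nonzero $p\in R$. Consider the problem of deciding whether $X^p\ueq s$ is
$\E$-unifiable, where the input $s$ is a base term without base variables, over
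any constants and exponent variables. This problem is decidable if and only if
no cube of a cyclotomic element divides $p$.
\end{theorem}

\begin{proof}
Suppose no such cube divides $p$. Apply Lemma~\ref{translate} and run
Algorithm~1, with steps 3 and 4 replaced as follows. Rule~(b) never changes $p$.
So after step~2, $P$ is a unit times a product $\prod_iF_i(w_i)$, where the
$w_i\in R$ have different directions and each $F_i$ divides some $(z^K-1)^2$.
The factors are pairwise coprime in $R$. Hence $\sigma P\mid\sigma Q$ if and
only if $F_i(w_i)\mid\sigma Q$ for all $i$. Since the $w_i$ are ground, the
lattice conditions of Lemma~\ref{onedir} are linear Diophantine systems, and
their conjunctions are decidable. Accept if some $\sigma$ passes this test, and
go to step~5 otherwise. Correctness follows as in Lemma~\ref{correct}.

Now suppose that $\Phi_d(w)^3\mid p$. Given an arithmetic system, take one more
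exponent constant, with indeterminate $\tau$, and put
\[
G'_\ell=G_\ell(w^{dK},y_1^{dK},\dots,y_r^{dK}),\qquad
Q=\frac{p}{\Phi_d(w)^3}\sum_{\ell=0}^{K-1}\tau^\ell G'_\ell .
\]
Let $s$ be a product of terms $g(e)^{\pm1}$ with $\hat s=Q$. If the integers
$k_i$ are as in Lemma~\ref{arith}, then $\sigma y_i=w^{k_i}$ gives
$p\mid\sigma Q$.

Conversely, let $p\mid\sigma Q$. All exponents of $\tau$ in $\sigma G'_\ell$ are
multiples of $K$, and $\tau$ does not occur in $w$. So $\Phi_d(w)^3$ divides
each $\sigma G'_\ell$. As the exponent vector of $w$ is primitive, we can send
all indeterminates to powers of $z$ in such a way that $w\mapsto z$. Say
$\sigma y_i\mapsto z^{k_i}$. With $\eta=z^{dK}$, each
$G_\ell(\eta,\eta^{k_1},\dots,\eta^{k_r})$ vanishes to order at least three when
$z$ is a primitive $d$th root of unity. There $\eta=1$ and $d\eta/dz\ne0$, so
the condition of Lemma~\ref{arith} holds. By Lemma~\ref{translate}, this reduces
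Hilbert's tenth problem to the given problem.
\end{proof}

For problems without base constants, the model in Lemma~\ref{translate} also
satisfies $\ex(\ex(X,Y),Z)=\ex(X,Y\circledast Z)$. For such problems, Theorems
\ref{positive}, \ref{negative} and \ref{dichotomy} therefore remain true when
this axiom is added. Table~\ref{table} places the results next to the closest
earlier ones; other subtheories are studied in~\cite{EMKN}.

\begin{table}[ht]
\centering
\begin{tabular}{|l|p{8.3cm}|p{3.7cm}|}
\hline
Ref & Theory and problems & Result\\ \hline
\cite{KNW} & Abelian group of bases and distributive $\ex$, without $g$ or
$\circledast$ & Decidable\\ \hline
\cite{KMN} & The first two axioms for $\ex$, with no laws for $*$ or
$\circledast$ & Decidable\\ \hline
\cite{KMN} & $\E$; five repeated base variables for each integer multiplication
& Undecidable\\ \hline
\cite{Dong} & Systems of divisibilities by $0$, $(t-1)^2$ and $(t-1)^3$, with
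unknown powers of $t$ & Undecidable\\ \hline
Thm.~\ref{positive} & $\E$, sorted; one repeated base variable with at most five
occurrences, or two with two each & Decidable\\ \hline
Thm.~\ref{negative} & $\E$; matching against a fixed term whose only repeated
variable occurs six times & Undecidable\\ \hline
Thm.~\ref{dichotomy} & $\E$, sorted; $X^p\ueq s$ with $p\neq0$ fixed and no base
variable in $s$ & Decidable iff no cyclotomic cube divides $p$\\ \hline
\end{tabular}
\caption{Decidability results related to partial exponentiation.}
\label{table}
\end{table}

Three limitations remain. First, the algorithm needs sorted input, so it does
not cover a base term used inside an exponent. Second, we give no complexity
bound, because we use the constant of Theorem~\ref{bmz} only through its
computability. Third, the threshold is exact for one repeated base variable, and
we have not classified the problems with several. Among problems whose repeated
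base variables occur at most five times in total, one case is not covered by
Theorem~\ref{positive}: a variable occurring twice together with one occurring
three times. This case includes the equations
\[
X_1*X_1*X_2*\ex(X_2,e)*\ex(X_2,e')\ueq s,
\]
which ask for divisibility by a trinomial with unknown exponents over
$\mathbb F_2$. The tools of Section~3 require characteristic zero. Ushakov and
Wang~\cite{UW} decide divisibility questions over $\mathbb F_2$ with one integer
parameter. We leave the case of several parameters open.

\end{document}
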